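\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RN}{\mathcal{RN}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\supp}{\operatorname{supp}}
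\newcommand{\err}{\operatorname{err}}

\title{Minimax Rates and the Limits of Pooled Least Squares\\ in Deep Federated Regression with Client Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For federated regression with $m$ clients and $n$ samples per client, Chakraborty and Bartlett bound the error of deep least squares on nonparticipating clients by a quantity that levels off at $\Delta\,m^{-2\beta/(2\beta+s)}$ as $n$ grows. Here $\beta$ is the smoothness, $s$ the intrinsic dimension and $\Delta$ the heterogeneity. This paper determines how far that floor can be lowered when each client has its own smooth regression function. For pooled least squares, the exponent cannot be improved. The lower bound holds for every minimizer, every penalty and every function class of small Rademacher complexity, even after tuning over exponentially many candidates. Other estimators can be polynomially better. For randomly placed clients of any radius and dimension in a $d$-dimensional population, we find the minimax risk for all $m$ and $n$, up to constants except in one critical case. As a function of $n$ it descends a staircase with plateaus $m^{-2\beta/(2\beta+d-2\ell)}$, $\ell=0,1,\dots$, of which the floor above is only the first. In an explicit example pooled least squares has error at least of order $m^{-1/2}$, while a one-round procedure based on within-client contrasts attains the optimal $(\log m)/m$.
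\end{abstract}

\section{Introduction}

Federated learning (FL) fits a model to data that remain with their owners \citep{mcmahan,kairouz}. Usually only a small fraction of the clients takes part in training, and the model is then used by all of them. Its error on the \emph{nonparticipating} clients is commonly studied under two-stage sampling, in which clients are drawn from a population and observations are drawn from each client \citep{yuan,hu,wlm}.

From a nonparametric viewpoint, \citet{cb} analyzed least squares over deep ReLU networks when all clients share one $\beta$-H\"older regression function. For any $s$ above the entropic dimension of the explanatory variables, their bound for nonparticipating clients is, up to logarithms,
\begin{equation}\label{cbrate}
\Delta\, m^{-\frac{2\beta}{2\beta+s}}+(mn)^{-\frac{2\beta}{2\beta+s}},
\end{equation}
where $\Delta\le1$ measures the heterogeneity of the clients. When $\Delta=1$, this values a client at one observation, however much data it holds. They leave the optimality of the bound open.

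In applications, clients also differ in how the response depends on the explanatory variables. Two hospitals may serve different patients and calibrate their instruments differently. We therefore give each client a smooth, centered deviation from the population regression function, which we call its \emph{client effect}. The excess risk is unchanged, and we check that \eqref{cbrate} with $\Delta=1$ still holds. A client's samples now share an error that averaging cannot remove, so one might expect the first term of \eqref{cbrate} to be unavoidable. We show that it is a limitation of the pooled squared loss. Changing the architecture or the regularizer does not remove it, but comparing observations within a client does.

\paragraph{Contributions} Our results are the following.
\begin{itemize}
\item If each client occupies a small region, pooled least squares has risk at least of order $m^{-2\beta/(2\beta+s)}$, under mild conditions on the population and the class (Theorem~\ref{thm1}). For small $\Delta$, an example matches the first term of \eqref{cbrate} up to logarithms. The proof uses only that least squares is a monotone function of the responses.
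\item We determine the minimax risk of every regular translation-invariant population in terms of $m$, $n$, the clients' radius $r$ and their dimension $k$ (Theorem~\ref{thm2}). One round of communication attains it, and the server can output a ReLU network.
\item For small clients, each factor $r^{-2}$ in the local sample size removes two dimensions from the rate, until the smoothness of the effects is used up (Corollary~\ref{stair}). The exponent can rise from $2\beta/(2\beta+d)$ to $\min\{1,2\beta/d\}$ on a population where pooled least squares gains nothing (Corollary~\ref{gap}).
\end{itemize}
Our lower bounds use nonzero client effects. They make no claim about the submodel in which all regression functions coincide.

\paragraph{Organization} Section~\ref{background} fixes notation and Section~\ref{ps} describes the model. Section~\ref{poc} illustrates the results on an example. Section~\ref{main} states the theorems and their consequences, and Section~\ref{pf} proves the theorems, with supporting lemmata proved in the Appendix. Section~\ref{con} concludes.

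\section{Background}\label{background}
\subsection{Notations and Definitions}
We work on $\T^d=[0,1)^d$ with periodic boundary and the $\ell_\infty$ distance $|x-x'|$. Closed balls are written $\B(x,\rho)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $d,\beta,\gamma$ and the parameters $s,k,A,\rho_0,q,\kappa$ of the assumptions below. They do not depend on $m$, $n$, $r$ or $w$.

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. For $\xi\in\mathbb Z^d$ and a measure $\sigma$, let $e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$ and $\hat\sigma(\xi)=\int\overline{e_\xi}\,d\sigma$. A scale $h$ is \emph{dyadic} if $h\in\{1,\frac12,\frac14,\dots\}$. Function classes consist of bounded measurable functions, and suprema over them are assumed measurable.

\begin{definition}[H\"older norm]
For a periodic function $f$ and $\beta>0$,
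\[
\|f\|_{\cH^\beta}=\sum_{|\alpha|\le\lfloor\beta\rfloor}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{|x-x'|^{\beta-\lfloor\beta\rfloor}}.
\]
\end{definition}

\begin{definition}[Networks and Rademacher complexity]
As in \citet{cb}, $\RN(L,W,B,R)$ is the class of ReLU networks with depth at most $L$, at most $W$ weights, parameters bounded by $B$ and output bounded by $R$. For a class $\cF$ and independent random signs $\sigma_i$,
\[
\Rad_N(\cF)=\sup_{x_1,\dots,x_N}\E\sup_{f\in\cF}\frac1N\sum_{i=1}^N\sigma_if(x_i).
\]
\end{definition}

\subsection{Intrinsic Dimension}
Let $\mathcal N_\epsilon(\mu,\tau)$ be the least number of $\epsilon$-balls that cover $\mu$-mass $1-\tau$. The $\alpha$-entropic dimension \citep{cbgan} is
\[
\bar d_\alpha(\mu)=\limsup_{\epsilon\downarrow0}\frac{\log\mathcal N_\epsilon(\mu,\epsilon^\alpha)}{\log(1/\epsilon)}.
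\]
If $\mu(\B(x,\rho))\asymp\rho^s$ for $x\in\supp\mu$ and $\rho\le1$, then $\bar d_\alpha(\mu)=s$ for all $\alpha$. For $s\in(0,d]$, an example is the product of $d$ self-similar Cantor measures of dimension $s/d$. We call it the \emph{Cantor product} of dimension $s$. For $s=d$ it is the uniform law on a cube.

\section{Problem Setup}\label{ps}
Client $i\in[m]$ has a state $\theta_i$, which determines the law of its explanatory variables, and an effect $u_i:\T^d\to\mathbb R$. The data follow
\begin{equation}\label{model}
\theta_i\overset{i.i.d.}{\sim}\Pi,\qquad x_{i1},\dots,x_{in}\mid\theta_i\overset{i.i.d.}{\sim}\lambda_{\theta_i},\qquad y_{ij}=f_0(x_{ij})+u_i(x_{ij})+\epsilon_{ij}.
\end{equation}
The $u_i$ are i.i.d.\ and the $\epsilon_{ij}$ are i.i.d.\ standard normal. These two families are independent of each other, of the states and of the explanatory variables. Setting $u_i=0$ gives the model of \citet{cb} with Gaussian noise.

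Let $\lambda=\int\lambda_\theta\,d\Pi(\theta)$. The effects will be centered, so the excess risk of $\hat f$ on a nonparticipating client is $\|\hat f-f_0\|^2_{\fL_2(\lambda)}$. We use two measures of heterogeneity,
\[
\Delta=\min\{\|\KL(\lambda_\theta,\lambda)\|_{\psi_1},1\},\qquad \chi^2_\Pi=\E_\theta\int\Big(\frac{d\lambda_\theta}{d\lambda}-1\Big)^2d\lambda,
\]
where $\|X\|_{\psi_1}=\inf\{t>0:\E e^{|X|/t}\le2\}$. We set $\chi_\Pi^2=\infty$ if the densities do not exist.

Write $\langle g,g'\rangle_{m,n}=(mn)^{-1}\sum_{i,j}g_{ij}g'_{ij}$, identifying a function with its values at the $x_{ij}$, and let $\|\cdot\|_{m,n}$ be the corresponding norm.

\begin{definition}[Pooled least squares]
An estimator $\hat f$ with values in a fixed class $\cF$ is \emph{$(K,\iota)$-pooled} if there are penalties $\pen_1,\dots,\pen_K:\cF\to\mathbb R\cup\{\infty\}$, none identically infinite, such that for every data set some $t\in[K]$ satisfies
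\begin{equation}\label{pool}
\|y-\hat f\|_{m,n}^2+\pen_t(\hat f)\le\inf_{f\in\cF}\big\{\|y-f\|_{m,n}^2+\pen_t(f)\big\}+\iota.
\end{equation}
The penalties may depend on the array $(x_{ij})$ but not on the responses. The index $t$ may depend on all the data.
\end{definition}

The estimator of \citet{cb} is $(1,0)$-pooled. The definition also allows weight decay, sparsity constraints, an optimization error $\iota$, and any data-driven choice among $K$ architectures or tuning parameters. No convexity is assumed.

\section{A Proof of Concept}\label{poc}
Let $d=4$, and let $f_0$ and the $u_i$ have two bounded derivatives. Let each client be uniform on a cube of radius $r=m^{-1/4}$ with a uniformly random center. Corollaries~\ref{stair} and~\ref{gap} give the following orders of risk.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $1\le n\le m^{1/4}$ & $m^{1/2}\le n\le m^{2/3}$ & $n\ge m$\\ \hline
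Pooled least squares (as in Theorem~\ref{thm1}), at best & $m^{-1/2}$ & $m^{-1/2}$ & $m^{-1/2}$\\
Minimax & $m^{-1/2}$ & $m^{-2/3}$ & $(\log m)/m$\\ \hline
\end{tabular}
\end{center}

Informally, a client can estimate the $\ell$-th derivatives of $f_0+u_i$ once $nr^{2\ell}\gtrsim1$. Differentiation amplifies a component of $f_0$ of wavelength $h$ by $h^{-\ell}$, while the derivatives of $u_i$ stay bounded. The variance at that wavelength thus falls from $1/(mh^d)$ to $1/(mh^{d-2\ell})$.

To use this information, an estimator must sometimes move against the responses. Suppose that a bump is added to $f_0$ and that the nearby clients happen to have intercepts lower by twice its height. Their slopes reveal the bump, so the fit should rise, although all of their responses have fallen. Least squares cannot react in this way.

\section{Main Results and Inference}\label{main}
Fix $0<\gamma\le\beta$. The following smoothness assumption is in force throughout.

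\begin{assumption}\label{a1}
$\|f_0\|_{\cH^\beta}\le1$, $\|u_i\|_{\cH^\gamma}\le1$ almost surely, and $\E u_i(x)=0$ for all $x$.
\end{assumption}

For a given population $\Pi$, let $\cR(\hat f)$ be the supremum of $\E\|\hat f-f_0\|^2_{\fL_2(\lambda)}$ over all $f_0$ and all laws of $u_i$ that satisfy Assumption~\ref{a1}. The minimax risk is $\cR^\ast=\inf_{\hat f}\cR(\hat f)$. We first record that deep least squares keeps its rate.

\begin{proposition}\label{upper}
Let $s>\bar d_{2\beta}(\lambda)$. For large $m$, one can choose $L\asymp\log m$, $W\asymp m^{s/(2\beta+s)}\log m$ and $\log B\asymp\log m$ so that least squares over $\RN(L,W,B,2)$ has $\cR(\hat f)\lesssim m^{-2\beta/(2\beta+s)}\log^3m$ for all $n$. The constants and the threshold on $m$ may depend on $\lambda$, but on no other feature of $\Pi$.
\end{proposition}

Our first theorem is a converse. It applies when there is a region in which each client is confined to a small ball. The basic case is $\rho_0=1$, where the region is all of $\T^d$ and $w=1$.

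\begin{assumption}[Localized clients]\label{a2}
There are $s>0$ and a ball $U=\B(x_0,\rho_0)$, with $x_0\in\supp\lambda$, $\rho_0\le1$ and mass $w=\lambda(U)$, such that:
\begin{enumerate}
\item[(i)] $A^{-1}w\rho^s\le\lambda(U\cap\B(x,\rho))\le Aw\rho^s$ for $x\in U\cap\supp\lambda$ and $\rho\le1$;
\item[(ii)] almost surely, $U\cap\supp\lambda_\theta$ lies in a ball of radius $r$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Lower bound for pooled least squares]\label{thm1}
Under Assumption~\ref{a2}, put
\[
\varepsilon^2=\min\big\{m^{-\frac{2\beta}{2\beta+s}},\ (mr^s)^{-1}\big\}.
\]
There is a constant $c>0$ such that the following holds whenever $m\ge1/c$, $r\le c$, $\varepsilon^2\le cw$ and $n\ge1$. Every $(K,\iota)$-pooled estimator with $\log K\le cm\varepsilon^2$ and $\iota\le cw\varepsilon^2$ satisfies
\[
\cR(\hat f)\ge\frac{\big(cw\varepsilon-2\Rad_{mn}(\cF)\big)_+^2}{w+\chi^2_\Pi/m}.
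\]
When $\rho_0=1$, the bound holds even if the effects are restricted to constant functions.
\end{theorem}

Thus, if $w=1$, $r\le m^{-1/(2\beta+s)}$ and $\chi^2_\Pi\lesssim m$, then $\cR(\hat f)\gtrsim m^{-2\beta/(2\beta+s)}$ as soon as $\Rad_{mn}(\cF)\le c\varepsilon/4$. The last condition is mild, because it is measured against all $mn$ observations. For networks with bounded output, Lemma~\ref{nets}(b) gives $\Rad_{mn}(\cF)^2\lesssim WL\log(LBWmn)/(mn)$. Networks of logarithmic depth and polynomially bounded parameters are therefore covered up to about $n\,m^{s/(2\beta+s)}$ weights. The condition serves only to pass from the sample to the population. The in-sample bound \eqref{insample} holds for every $\cF$.

Our second theorem gives the best rate among all estimators. It concerns clients obtained by translating a random shape, a periodic version of the simulation design of \citet{cb}.

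\begin{assumption}[Regular population]\label{a3}
Let $k\in(0,d]$, $r\in(0,1/2]$, $A\ge1$, $q\in\mathbb N$ and $\kappa\in(0,1]$.
\begin{enumerate}
\item[(i)] $\theta=(z,\mu)$, where the shape $\mu$ is a probability measure on $\B(0,r)$, the location $z$ is uniform on $\T^d$ and independent of $\mu$, and $\lambda_\theta=\mu(\cdot-z)$.
\item[(ii)] $A^{-1}(\rho/r)^k\le\mu(\B(x,\rho))\le A(\rho/r)^k$ for $x\in\supp\mu$ and $\rho\le r$.
\item[(iii)] For any $\rho\le r/2$, draw $\mu$, then $x_0\sim\mu$, then $x_1,\dots,x_q$ i.i.d.\ from $\mu(\cdot\mid\B(x_0,\rho))$, and put $t_p=(x_p-x_0)/\rho$. For all $1\le\ell\le\lceil\gamma\rceil$ and $\|v\|_1=1$,
\[
\E\min_{\deg P<\ell}\frac1q\sum_{p=1}^q\big((v\cdot t_p)^\ell-P(t_p)\big)^2\ge\kappa,
\]
where the minimum is over polynomials $P$.
\end{enumerate}
\end{assumption}

Here $\lambda$ is uniform and has entropic dimension $d$, while each client has entropic dimension $k$. Part (iii) says that every direction varies within a positive fraction of the clients. It is needed only for the upper bound.

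\begin{lemma}\label{examples}
For $r\le1/4$, the following shapes satisfy Assumption~\ref{a3} with constants free of $r$:
\begin{enumerate}
\item[(a)] the uniform law on $[-r,r]^S\times\{0\}^{S^c}$, where $S$ is a uniformly random $k$-subset of $[d]$;
\item[(b)] the Cantor product of any dimension $k\in(0,d]$ on $[0,r]^d$.
\end{enumerate}
\end{lemma}

For $h\le1$, let $\bar h=h\wedge r$ and define
\begin{equation}\label{V}
V(h)=\frac{1}{mh^d}\min_{0\le\ell\le\lceil\gamma\rceil}\Big(\frac h{\bar h}\Big)^{2\ell}\Big\{\bar h^{2(\ell\wedge\gamma)}\Big(\frac{\bar h}r\Big)^k+\frac1n\Big\},\qquad \Psi(h)=\min\{h^{2\beta},V(h)\}.
\end{equation}
For $h\ge r$, the minimum over $\ell$ is $\min_\ell(h/r)^{2\ell}(r^{2(\ell\wedge\gamma)}+1/n)$. For $h<r$, it is $h^{2\gamma}(h/r)^k+1/n$.

\begin{theorem}[Minimax rate for nonparticipating clients]\label{thm2}
For every population satisfying Assumption~\ref{a3} with $k+2\gamma\ne d$, and all $m,n\ge1$,
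\[
\cR^\ast\asymp\Psi_{m,n}:=\sum_{h\ \mathrm{dyadic}}\Psi(h).
\]
If $k+2\gamma=d$, the upper bound still holds, and $\cR^\ast\gtrsim\sum_{h\ge r}\Psi(h)+\Psi_{m,n}/\log(2m)$. The lower bounds hold even if $\Pi$ and the $\theta_i$ are known. The upper bound is attained in one round by an estimator that knows only the numerical parameters in Assumptions~\ref{a1} and~\ref{a3}.
\end{theorem}

The server can turn this estimator $\hat f$ into a network at no statistical cost. If $\tilde f$ is a closest element of $\cF$ to $\hat f$ in $\fL_2(\lambda)$, then $\|\tilde f-f_0\|\le2\|\hat f-f_0\|+\inf_{f\in\cF}\|f-f_0\|$. By Lemma~\ref{nets}(a), the rate is preserved by ReLU networks with $W\asymp\Psi_{m,n}^{-s/(2\beta)}\log(2+1/\Psi_{m,n})$ weights, for any $s>d$.

\paragraph{Comparison with Prior Art}
When all clients have the same covariate law, \eqref{model} is the repeated-measurements model. Its minimax rate is $m^{-1}+(mn)^{-2\beta/(2\beta+d)}$. \citet{caiyuan} proved this for $d=1$, and \citet{yyz} and \citet{li} showed that pooled deep networks attain it up to logarithms. Theorems~\ref{thm1} and~\ref{thm2} show that this optimality of pooling can fail by a power of $m$ when the covariate laws differ.

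Work on functional snippets treats windows of fixed length on the line \citep{lwz}. \citet{shimizu} and \citet{jv} develop inference for pooled kernel smoothers with clustered and federated data. In longitudinal regression with a fixed design law, using the within-subject correlation improves the constant in the variance \citep{lincarroll,wang}. Here it improves the exponent.

Two ideas behind our results have precedents. \citet{hy} showed that direct observations of derivatives lower the effective dimension of a regression problem, and \citet{lr} recover a mean curve by integrating its derivative. In our model no derivative is observed, and Theorem~\ref{thm2} gives the exact cost of extracting one. The monotonicity of least squares is classical \citep{rock}, and \citet{cm} prove barriers for convex penalties in high-dimensional linear regression. We know of no earlier version of the rate \eqref{V}, or of a polynomial barrier for arbitrary penalties in this model.

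\paragraph{Implications of the Main Results}
First, the factor $\Delta$ in \eqref{cbrate} also appears in the lower bound.

\begin{corollary}\label{delta}
Fix $s\in(0,d]$ and $\Delta_0\in(0,1]$, and let $\varepsilon^2=m^{-2\beta/(2\beta+s)}$. For all large $m$, there is a population with $\bar d_{2\beta}(\lambda)=s$ and $\Delta\le\Delta_0$ on which every $(1,0)$-pooled estimator with $\Rad_{mn}(\cF)\le c'\Delta_0\varepsilon/\log m$ satisfies
\[
\cR(\hat f)\ge c'\,\frac{\Delta_0}{\log m}\,m^{-\frac{2\beta}{2\beta+s}}.
\]
The constant $c'>0$ does not depend on $\Delta_0$.
\end{corollary}

Second, the minimax risk of small clients has a closed form.

\begin{corollary}[The staircase]\label{stair}
Let Assumption~\ref{a3} hold with $\gamma\in\mathbb N$ and $r\le m^{-1/d}$. Let $\ell$ be the largest integer in $[0,\gamma]$ with $nr^{2\ell}\ge1$, and put $d_\ell=d-2\ell$. Put $t=nr^{2\ell+2}$ if $\ell<\gamma$ and $t=0$ otherwise, with $1/0=\infty$. Then, for every $k$,
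\[
\cR^\ast\asymp\begin{cases}
m^{-2\beta/(2\beta+d_\ell)}\wedge(mt)^{-2\beta/(2\beta+d_\ell-2)}, & d_\ell\ge3,\\
m^{-2\beta/(2\beta+2)}\wedge(mt)^{-1}\log(2+mt^{\beta+1}), & d_\ell=2,\\
m^{-2\beta/(2\beta+1)}\wedge(m\sqrt t)^{-1}, & d_\ell=1,\\
m^{-1}\log(2+m\wedge t^{-1}), & d_\ell=0,\\
m^{-1}, & d_\ell<0.
\end{cases}
\]
\end{corollary}

For $\ell<\gamma$ and $d_\ell\ge1$, the risk stays at $m^{-2\beta/(2\beta+d_\ell)}$ throughout the range
\[
r^{-2\ell}\le n\le r^{-2\ell-2}m^{-2/(2\beta+d_\ell)},
\]
whose endpoints differ by at least a power of $m$, and then falls again. A flat learning curve in $n$ therefore does not show that further local data are useless. Combining the two theorems gives the separation.

\begin{corollary}[Suboptimality of pooling]\label{gap}
Let $\gamma=\beta\in\mathbb N$ and let $m$ be large. Let $\lambda_\theta$ be uniform on $\B(\theta,m^{-1/d})$, with $\theta$ uniform. Every estimator as in Theorem~\ref{thm1} with $\Rad_{mn}(\cF)\le c\varepsilon/4$ has $\cR(\hat f)\gtrsim m^{-2\beta/(2\beta+d)}$. On the other hand, for $n\ge m^{2\beta/d}$,
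\[
\cR^\ast\asymp m^{-\min\{1,\,2\beta/d\}}\quad(d\ne2\beta),\qquad \cR^\ast\asymp\frac{\log m}m\quad(d=2\beta).
\]
\end{corollary}

Third, for large clients it is their codimension that matters.

\begin{corollary}\label{large}
If Assumption~\ref{a3} holds with $r\asymp1$ and $k+2\gamma\ne d$, then
\[
\cR^\ast\asymp(mn)^{-\frac{2\beta}{2\beta+d}}+m^{-\frac{2\beta}{2\beta+(d-k-2\gamma)_+}}.
\]
\end{corollary}

For $d-2\gamma<k<d$, every client is singular with respect to $\lambda$, yet the rate is that of clients with a common covariate law. Finally, exact translation invariance is unnecessary when the clients overlap.

\begin{corollary}\label{nonunif}
Let $\lambda_\theta$ be uniform on $\B(\theta,r)$ with $r\le1/4$. Suppose that $\theta$ has an unknown density with values in $[A^{-1},A]$, and that each client knows its own center. There is a constant $C$ such that $\cR^\ast\asymp\Psi_{m,n}$, with $k=d$, whenever $n\wedge mr^d\ge C\log(2m)$.
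\end{corollary}

\section{Proof of the Main Results}\label{pf}
We state the three ingredients and then prove the theorems.

\subsection{Monotonicity of Pooled Least Squares}
The first lemma is all that we use about \eqref{pool}. The second relates the risk to the in-sample error on $U$,
\[
\err(g)=\frac1{mn}\sum_{i,j}|g(x_{ij})|\,\one_U(x_{ij}).
\]

\begin{lemma}\label{mono}
If $\hat f$ and $\hat f'$ satisfy \eqref{pool} for responses $y$ and $y'$, with the same explanatory variables and the same $t$, then $\langle\hat f-\hat f',y-y'\rangle_{m,n}\ge-\iota$.
\end{lemma}

\begin{lemma}\label{transfer}
If $\chi^2_\Pi<\infty$, every estimator with values in $\cF$ satisfies
\[
\E\err(\hat f-f_0)\le\big\{(w+\chi_\Pi^2/m)\,\E\|\hat f-f_0\|^2_{\fL_2(\lambda)}\big\}^{1/2}+2\Rad_{mn}(\cF).
\]
\end{lemma}

\subsection{Information in the Data}
Let $\phi_{h,a}$ and $\psi_{h,a}$, for dyadic $h\le h_0$, be the scaling functions and wavelets of Lemma~\ref{wave}. They have width of order $h$ and height of order one. Let $P_f$ be the joint law of the data and the states when $f_0=f$.

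\begin{lemma}\label{info}
Under Assumption~\ref{a3}, consider the inequality
\begin{equation}\label{hell}
H^2(P_f,P_{f+\delta\psi_{h,a}})\lesssim\delta^2/V(h)\qquad\text{for all }f,a,\delta.
\end{equation}
\begin{enumerate}
\item[(a)] If $r\le h_0$, there is a law of $u_i$ under which \eqref{hell} holds for all dyadic $h\in[r,h_0]$.
\item[(b)] For each dyadic $h\le h_0$ with $h<r$, there is a law of $u_i$ under which \eqref{hell} holds.
\end{enumerate}
These laws satisfy Assumption~\ref{a1}.
\end{lemma}

\subsection{Within-Client Contrasts}\label{contrasts}
We estimate the Fourier coefficients $c_\xi$ of $f_0$ one shell at a time. Let $\Xi_1=\{\xi:|\xi|\le1\}$, and let $\Xi_h=\{\xi:1/(2h)<|\xi|\le1/h\}$ for dyadic $h<1$. The estimator of \emph{order zero} is
\[
\hat c_\xi=\frac1{mn}\sum_{i,j}y_{ij}\overline{e_\xi(x_{ij})}.
\]

To define the estimator of \emph{order} $\ell\in\{1,\dots,\lceil\gamma\rceil\}$ on $\Xi_h$, $h<1$, put
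\[
\eta=\frac{\kappa}{8\pi d},\qquad M=\lceil(r/\bar h)^k\rceil,\qquad N=q\Big\lfloor\frac{\eta^kn}{2AMq}\Big\rfloor.
\]
Suppose that $N>0$, so that $M\le n/2$ and $N\asymp n/M$. Client $i$ uses its first $M$ points as anchors. For each anchor $x_{ia}$, it selects the first $N$ of the points $x_{i,M+1},\dots,x_{in}$ that lie in $\B(x_{ia},\eta\bar h)$. Call them $x_1,\dots,x_N$, and put $t_p=(x_p-x_{ia})/(\eta\bar h)\in[-1,1]^d$.

Let $\mathsf P$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\{(P(t_p))_p:\deg P<\ell\}$. For each multi-index with $|\alpha|=\ell$, define weights and a contrast by
\[
b^\alpha=N^{-1}\mathsf P\big((t_p^\alpha)_p\big),\qquad \sC_{ia\alpha}g=\sum_{p=1}^Nb_p^\alpha\,g(x_p).
\]
The contrast $\sC_{ia\alpha}y$ uses the responses at the same points. If the ball contains fewer than $N$ of the remaining points, all contrasts of that anchor are zero. The client sends
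\[
Z_i(\xi)=\sum_{a,\alpha}\overline{\sC_{ia\alpha}e_\xi}\;\sC_{ia\alpha}y,\qquad I_i(\xi)=\sum_{a,\alpha}|\sC_{ia\alpha}e_\xi|^2,\qquad\xi\in\Xi_h.
\]
Let $\Gamma=M(\bar h/h)^{2\ell}$. The server sets $\hat c_\xi=\sum_iZ_i(\xi)/\sum_iI_i(\xi)$ if $\sum_iI_i(\xi)\ge c_\ast m\Gamma$, and $\hat c_\xi=0$ otherwise.

\begin{lemma}\label{var}
Under Assumption~\ref{a3}, let $V_\ell(h)$ be the expression for $V(h)$ in \eqref{V} with the minimum replaced by its $\ell$-th term. For suitable constants $c_\ast,c>0$, the estimator of order $\ell\ge0$ satisfies, whenever it is defined,
\[
\sum_{\xi\in\Xi_h}\E|\hat c_\xi-c_\xi|^2\lesssim V_\ell(h)+e^{-cm}\sum_{\xi\in\Xi_h}|c_\xi|^2.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm1}}
\begin{proof}
We may assume $\chi_\Pi^2<\infty$. The constant $c$ is chosen last. Put $h=\max\{r,m^{-1/(2\beta+s)}\}$, so that $\varepsilon^2=(mh^s)^{-1}\le h^{2\beta}$. For small $c$ we have $h\le\rho_0/4$.

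\emph{Step 1: the hypotheses.} Let $z_1,\dots,z_D$ be a maximal $5h$-separated subset of $\B(x_0,\rho_0/4)\cap\supp\lambda$. The balls $\B(z_a,5h)$ cover this set, so Assumption~\ref{a2}(i) gives $D\gtrsim h^{-s}=m\varepsilon^2$. For small $c$, therefore, $\log K\le D/16$ and $\log2\le D/128$.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Put $\varphi_a=\varphi((\cdot-z_a)/h)$. By Lemma~\ref{assouad}(b), there is $\Omega\subset\{\pm1\}^D$ with $|\Omega|\ge e^{D/8}$ whose members differ pairwise in at least $D/4$ places. Let
\[
f_\omega=\delta\sum_a\omega_a\varphi_a,\qquad\delta=c_1\varepsilon,\qquad\omega\in\Omega.
\]

Fix a smooth $G:\T^d\to[0,1]$ that equals one on $\B(x_0,\rho_0/2)$ and vanishes outside $U$. When $\rho_0=1$, $G\equiv1$. Let $u_i=\tau\zeta_iG$, where $\tau=1/\|G\|_{\cH^\gamma}$ and the $\zeta_i$ are i.i.d.\ with the density $p_\zeta$ of Lemma~\ref{cos}. Choose $c_1$ so small that $\|f_\omega\|_{\cH^\beta}\le1$ and $4\pi^2m\delta^2/\tau^2\le D/128$. Then Assumption~\ref{a1} holds.

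\emph{Step 2: most bumps are sampled.} Let $\hat p_a=(mn)^{-1}\sum_{i,j}\varphi_a(x_{ij})$. This is an average of $m$ independent variables in $[0,1]$ with mean $p_a\gtrsim wh^s$. By Chebyshev's inequality,
\[
\prob(\hat p_a<p_a/2)\le4/(mp_a)\lesssim\varepsilon^2/w,
\]
and this probability is at most $1/32$ for small $c$. By Markov's inequality, with probability at least $3/4$ no more than $D/8$ indices have $\hat p_a<p_a/2$. On that event, for a constant $c_2>0$,
\begin{equation}\label{cover}
\sum_{a:\,\omega_a\ne\omega_a'}\hat p_a\ge c_2w\qquad\text{for all distinct }\omega,\omega'\in\Omega.
\end{equation}
We now condition on explanatory variables satisfying \eqref{cover} and on the $\epsilon_{ij}$.

\emph{Step 3: a change of variables.} Assign client $i$ to bump $a=a(i)$ if one of its points lies in $\B(z_a,h)$. These balls lie in $U$ and are at least $3h>2r$ apart, so a client is assigned to at most one bump. When $f_0=f_\omega$, put
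\[
\zeta_i'=\zeta_i+2\delta\omega_{a(i)}/\tau
\]
for assigned clients, and $\zeta_i'=\zeta_i$ for the others. The responses are then
\begin{equation}\label{yomega}
y_{ij}^\omega=\tau\zeta_i'G(x_{ij})+\epsilon_{ij}+\delta\omega_{a(i)}\,(\varphi_{a(i)}-2G)(x_{ij}),
\end{equation}
with the last term absent for unassigned clients.

For a fixed vector $\zeta'$, formula \eqref{yomega} defines a data set $y^\omega$ for \emph{every} $\omega\in\Omega$. Since $G=1$ on the support of $\varphi_a$, we have $\varphi_a(\varphi_a-2G)\le-\varphi_a$. Hence \eqref{cover} gives, for $\omega\ne\omega'$,
\begin{equation}\label{anti}
\langle f_\omega-f_{\omega'},\,y^\omega-y^{\omega'}\rangle_{m,n}\le-4c_2w\delta^2,\qquad|y_{ij}^\omega-y_{ij}^{\omega'}|\le4\delta\,\one_U(x_{ij}).
\end{equation}

\emph{Step 4: the estimator is accurate on at most $K$ of these data sets.} Let $\hat f^\omega$ be the estimate computed from $y^\omega$, and let
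\[
\mathcal L(\zeta')=\{\omega\in\Omega:\err(\hat f^\omega-f_\omega)<c_2w\delta/4\}.
\]
For distinct $\omega,\omega'\in\mathcal L(\zeta')$, \eqref{anti} yields
\[
\langle\hat f^\omega-\hat f^{\omega'},\,y^\omega-y^{\omega'}\rangle_{m,n}<-4c_2w\delta^2+2c_2w\delta^2\le-\iota,
\]
provided that $c\le2c_2c_1^2$. By Lemma~\ref{mono}, the two estimates cannot satisfy \eqref{pool} with the same index. Thus $|\mathcal L(\zeta')|\le K$.

\emph{Step 5: $\zeta'$ does not identify $\omega$.} Draw $\omega$ uniformly from $\Omega$. Given $\omega$, the $\zeta_i'$ are independent, and for an assigned client the density of $\zeta_i'$ is one of $p_\zeta(\cdot\pm2\delta/\tau)$. Let $Q$ be the product law that uses the average of these two densities for assigned clients and $p_\zeta$ for the others. By Lemma~\ref{cos}, the law of $\zeta'$ given $\omega$ has $\KL$-divergence at most $4\pi^2m\delta^2/\tau^2\le D/128$ from $Q$. Lemma~\ref{fano} gives
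\[
\prob\big(\omega\in\mathcal L(\zeta')\big)\le\frac{D/128+\log2}{D/8-\log K}\le\frac14.
\]
Removing the conditioning, $\err(\hat f-f_\omega)\ge c_2w\delta/4$ with probability at least $9/16$. So for small $c$, some $\omega\in\Omega$ satisfies
\begin{equation}\label{insample}
\E\err(\hat f-f_\omega)\ge cw\varepsilon
\end{equation}
when $f_0=f_\omega$. Lemma~\ref{transfer} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
\emph{Upper bound.} By Jackson's inequality, $\sum_{\xi\in\Xi_h}|c_\xi|^2\lesssim h^{2\beta}$. On shells with $V(h)\ge h^{2\beta}$ we set $\hat c_\xi=0$. Only finitely many shells remain, since $V(h)\ge1/(mnh^d)$. On each of them we use an order $\ell$ that attains the minimum in \eqref{V}, with two exceptions in which we use order zero.
\begin{itemize}
\item If $h=1$, then $V_0(1)\le2/m\le2V(1)$.
\item If $N=0$, then $(\bar h/r)^k\le2/M\lesssim1/n$, so $V_0(h)\lesssim1/(mnh^d)\le V(h)$.
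\end{itemize}
Let $\hat f$ be the real part of $\sum_\xi\hat c_\xi e_\xi$. Parseval's identity and Lemma~\ref{var} give $\cR(\hat f)\lesssim\Psi_{m,n}+e^{-cm}$. The last term is absorbed because $\Psi(1)\ge1/m$.

\emph{Lower bound.} Suppose that $\mathcal S$ is a finite set of dyadic scales $h\le h_0$ on which \eqref{hell} holds under a single law of $u_i$, and that
\begin{equation}\label{budget}
\sum_{h\in\mathcal S}\Psi(h)^{1/2}h^{-\beta}\lesssim1.
\end{equation}
For signs $\omega_{h,a}$, put $f_\omega=c_1\sum_{h\in\mathcal S}\Psi(h)^{1/2}\sum_a\omega_{h,a}\psi_{h,a}$. For small $c_1$, \eqref{budget} and Lemma~\ref{wave} give $\|f_\omega\|_{\cH^\beta}\le1$. Since $\Psi\le V$, \eqref{hell} shows that hypotheses differing in one sign are at squared Hellinger distance at most $1/4$. Assouad's lemma (Lemma~\ref{assouad}) gives
\begin{equation}\label{lowS}
\cR^\ast\gtrsim\sum_{h\in\mathcal S}\sum_a\Psi(h)\|\psi_{h,a}\|_{\fL_2(\lambda)}^2\asymp\sum_{h\in\mathcal S}\Psi(h).
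\end{equation}

A single scale always satisfies \eqref{budget}. By Lemma~\ref{info}(b), $\cR^\ast\gtrsim\Psi(h)$ for every $h\le h_0$ with $h<r$.

Next suppose that $r\le h_0$, and let $\Sigma=\sum_{r\le h\le h_0}\Psi(h)$. Let $\mathcal S$ consist of the scales in $[r,h_0]$ with $h^{2\beta}\ge(1-4^{-\beta})\Sigma/2$. Since $\Psi(h)\le h^{2\beta}$, the other scales contribute at most $\Sigma/2$ to $\Sigma$. Condition \eqref{budget} holds because $\Psi(h)\le\Sigma$ and $\sum_{h\in\mathcal S}h^{-\beta}\lesssim\Sigma^{-1/2}$. Lemma~\ref{info}(a) and \eqref{lowS} give $\cR^\ast\gtrsim\Sigma$.

Halving $h$ changes $\Psi(h)$ by a bounded factor, so the scales above $h_0$ contribute $O(\Psi(h_0))$. Altogether,
\[
\cR^\ast\gtrsim\sum_{h\ge r}\Psi(h)+\max_{h<r}\Psi(h).
\]
It remains to compare the maximum with the sum. For $h<r$,
\[
\Psi(h)\asymp\min\Big\{h^{2\beta},\frac{h^{k+2\gamma-d}}{mr^k}\Big\}+\min\Big\{h^{2\beta},\frac1{mnh^d}\Big\}.
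\]
If $k+2\gamma\ne d$, each of the two terms is a minimum of two nonconstant geometric sequences, so its sum over $h<r$ is comparable to its maximum. If $k+2\gamma=d$, the first term is constant on $O(\log(2m))$ scales and decays geometrically after them.
\end{proof}

\section{Discussions and Conclusion}\label{con}
With client effects, the exponent in \eqref{cbrate} is the right one for the estimator to which the bound applies, and it remains so under any penalty or tuning covered by Theorem~\ref{thm1}. It is not the limit set by the data. That limit depends on the radius and dimension of the clients and on the smoothness of their effects, none of which is captured by $\Delta$. Reaching it requires a procedure that uses which responses come from the same client.

Several questions remain. Outside Corollary~\ref{nonunif}, our minimax upper bound uses translation invariance, and we do not know the rate for non-overlapping clients whose locations have a rough, unknown density. The estimator is not adaptive, and a logarithmic gap remains when $k+2\gamma=d$. Finally, networks trained with client-specific output layers lie outside the scope of Theorem~\ref{thm1}. It would be useful to know whether they attain the minimax rate.

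\appendix
\section{Proofs from Section~\ref{main}}
\subsection{Proof of Proposition~\ref{upper}}
For $\|f\|_\infty\le2$, put $g=f-f_0$ and
\[
\ell_{ij}(f)=(y_{ij}-f(x_{ij}))^2-(y_{ij}-f_0(x_{ij}))^2,\qquad L_i(f)=\frac1n\sum_j\ell_{ij}(f).
\]
Given $x_{ij}$, the variable $u_i(x_{ij})+\epsilon_{ij}$ is centered and sub-Gaussian with variance proxy $2$. Hence
\[
\E e^{-\ell_{ij}(f)/8}\le\E e^{-g(x_{ij})^2/16}\le\exp\big(-c\|g\|^2_{\fL_2(\lambda)}\big),
\]
where the last step uses $|g|\le3$. By Jensen's inequality, the same bound holds for $\E e^{-L_i(f)/8}$. The clients are independent, so for any finite class $\cF_0$ bounded by $2$,
\[
\E\max_{f\in\cF_0}\Big\{cm\|f-f_0\|_{\fL_2(\lambda)}^2-\frac18\sum_iL_i(f)\Big\}\le\log|\cF_0|.
\]
Let $\cF_0$ be a $1/m$-cover of $\cF$ in the uniform norm. Replacing $\hat f$ by a nearest element of $\cF_0$ changes the expression in braces by $O(1)$ in expectation. As $\hat f$ minimizes $\sum_iL_i$,
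\[
\E\|\hat f-f_0\|_{\fL_2(\lambda)}^2\lesssim\inf_{f\in\cF}\|f-f_0\|_{\fL_2(\lambda)}^2+\frac{1+\log|\cF_0|}m.
\]
Apply Lemma~\ref{nets}(a) with accuracy $m^{-\beta/(2\beta+s)}$. Part (b) then gives $\log|\cF_0|\lesssim m^{s/(2\beta+s)}\log^3m$.\qed

\subsection{Proof of Lemma~\ref{examples}}
Part (ii) of Assumption~\ref{a3} is standard for these measures, so we check (iii). Take $q=\binom{d+\lceil\gamma\rceil}d$. Under a product of non-atomic laws, the zero set of a nonzero polynomial is null. Each new sample therefore almost surely lowers the dimension of the space of polynomials of degree at most $\ell$ that vanish at all samples so far, until that space is trivial. So for $q$ samples from a fixed such law on a cube, the expected residual in (iii) is positive for every $v\ne0$. It is continuous and homogeneous in $v$, and hence is at least a constant times $\|v\|_1^{2\ell}$. It is also unchanged by translating the points.

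In (a), the $t_p$ are uniform on a box in the coordinates $S$ with sides in $[1,2]$. Rescaling the box to the unit cube bounds the expected residual below by a constant times $\E\|v_S\|_1^{2\ell}\ge(k/d)^{2\ell}$.

In (b), $\B(x_0,\rho)$ contains a homothetic copy of the Cantor product with side $\asymp\rho$ and mass $\asymp\mu(\B(x_0,\rho))$. With probability bounded below, all $q$ points fall in this copy, and the first paragraph applies.\qed

\subsection{Proof of Corollary~\ref{delta}}
Let $\mu$ be the Cantor product of dimension $s$ on $[0,1/8]^d$, and let $r=m^{-1/s}$. Partition $\supp\mu$ into the Voronoi cells of a maximal $r$-separated subset. Each cell $Q$ lies in a ball of radius $r$ and has $\mu(Q)\gtrsim1/m$. A client draws $Q$ with probability $\mu(Q)$ and has covariate law
\[
\lambda_Q=w\,\mu(\cdot\mid Q)+(1-w)\,\delta_{x^\star},\qquad x^\star=(\tfrac12,\dots,\tfrac12).
\]
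Then $\lambda=w\mu+(1-w)\delta_{x^\star}$ has entropic dimension $s$, and Assumption~\ref{a2} holds with $U=\B(0,1/4)$. Moreover, $\KL(\lambda_Q,\lambda)=w\log(1/\mu(Q))\lesssim w\log m$ and $\chi_\Pi^2\lesssim wm$. Take $w$ to be a small multiple of $\Delta_0/\log m$. Then $\Delta\le\Delta_0$, and Theorem~\ref{thm1} gives $\cR(\hat f)\gtrsim w\varepsilon^2$.\qed

\subsection{Proofs of Corollaries~\ref{stair}, \ref{gap} and \ref{large}}
For $h\ge r$ and integer $\gamma$, the term of order $\ell'$ in the minimum in \eqref{V} is $h^{2\ell'}(1+1/(nr^{2\ell'}))$. Up to a factor of two, the best order at most $\ell$ is $\ell$, and the best order above $\ell$ is $\ell+1$. Hence
\begin{equation}\label{three}
\Psi(h)\asymp\min\Big\{h^{2\beta},\ \frac{h^{-d_\ell}}m,\ \frac{h^{2-d_\ell}}{mt}\Big\}\qquad(h\ge r).
\end{equation}
At the smallest dyadic $h\ge m^{-1/d}$, we have $V(h)\ge h^{2\gamma-d}/m\gtrsim h^{2\beta}$. So $\sum_{h\ge r}\Psi(h)\gtrsim m^{-2\beta/d}\gtrsim\sum_{h<r}h^{2\beta}$. By Theorem~\ref{thm2}, also when $k+2\gamma=d$, $\cR^\ast$ is comparable to the sum of the right side of \eqref{three} over all dyadic $h$. Note that $t<1$.
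\begin{itemize}
\item If $d_\ell\ge3$, the summand peaks at $h=m^{-1/(2\beta+d_\ell)}\wedge(mt)^{-1/(2\beta+d_\ell-2)}$.
\item If $d_\ell=2$ and $mt^{\beta+1}\le1$, it peaks at $h=m^{-1/(2\beta+2)}$. If $mt^{\beta+1}>1$, it equals $1/(mt)$ for $(mt)^{-1/(2\beta)}\le h\le\sqrt t$.
\item If $d_\ell=1$, it peaks at $h=m^{-1/(2\beta+1)}\vee\sqrt t$.
\item If $d_\ell=0$, it equals $1/m$ for $h\ge m^{-1/(2\beta)}\vee\sqrt t$.
\item If $d_\ell<0$, it peaks at $h=1$.
\end{itemize}
In each case it decays geometrically away from the peak or the flat range. This proves Corollary~\ref{stair}.

In Corollary~\ref{gap}, Assumption~\ref{a2} holds with $s=d$ and $w=1$, and $\chi^2_\Pi=(2r)^{-d}-1\le m$. The first claim follows from Theorem~\ref{thm1}. The second is Corollary~\ref{stair} with $\ell=\beta$ and $t=0$, which applies by Lemma~\ref{examples}.

In Corollary~\ref{large}, $V(h)\asymp h^{k+2\gamma-d}/m+1/(mnh^d)$ for all $h\le1$. Summing the geometric sequences gives the claim.\qed

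\subsection{Proof of Corollary~\ref{nonunif}}
The lower bound in Theorem~\ref{thm2} uses only that the density of the location is bounded above and below, so it applies here.

For the upper bound, we simulate a translation-invariant population. Partition $\T^d$ into equal cubes with side in $[r/4,r/2]$ and volume $v\asymp r^d$. Draw $m'=\lfloor m/(4A)\rfloor$ independent uniform virtual centers. By Chernoff's bound, with probability at least $1-2v^{-1}e^{-cmv}$, every cube contains at least $mv/(2A)$ real centers and at most that many virtual ones.

On this event, match each virtual center $z'$ to a distinct client whose center lies in the same cube. That client's support contains $\B(z',r/2)$. Keep its first $n'=\lfloor2^{-d-1}n\rfloor$ observations in this ball. All matched clients have enough such observations, except with probability $me^{-cn}$.

Given the centers and the success of both steps, the retained data follow \eqref{model} with uniform clients of radius $r/2$ at the virtual centers. Apply the estimator of Theorem~\ref{thm2} to them, and output zero if a step fails. For large $C$, failure has probability at most $1/m$. Replacing $(m,n,r)$ by $(m',n',r/2)$ changes $\Psi_{m,n}$ by a bounded factor, and $\lambda$ has density at most $A$.\qed

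\section{Proofs from Section~\ref{pf}}
\subsection{Proof of Lemma~\ref{mono}}
Use $\hat f'$ as a competitor in \eqref{pool} for $y$, and $\hat f$ as a competitor for $y'$. Both penalties are finite, and they cancel when the two inequalities are added. Expanding the squares leaves $-2\langle\hat f-\hat f',y-y'\rangle_{m,n}\le2\iota$.\qed

\subsection{Proof of Lemma~\ref{transfer}}
Let $\hat p=m^{-1}\sum_id\lambda_{\theta_i}/d\lambda$. Given the states, the $x_{ij}$ are independent, and $\err(g)$ has mean $\int_U|g|\hat p\,d\lambda$ for fixed $g$. Symmetrization and the contraction principle \citep{lt} give
\[
\E\sup_{f\in\cF}\Big\{\err(f-f_0)-\int_U|f-f_0|\hat p\,d\lambda\Big\}\le2\Rad_{mn}(\cF).
\]
For $\lambda$-almost every $x$, $\hat p(x)$ is an average of $m$ i.i.d.\ variables of mean one. Hence $\E\int_U\hat p^2d\lambda\le w+\chi_\Pi^2/m$. The claim follows from the Cauchy--Schwarz inequality applied to $\E\int_U|\hat f-f_0|\hat p\,d\lambda$.\qed

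\subsection{Proof of Lemma~\ref{info}}
Both laws have the form $u=\sum_b\zeta_bg_b$, with fixed functions $g_b$ and i.i.d.\ $\zeta_b$ of density $p_\zeta$. Let $P_f^\theta$ be the law of one client's data given its state. For any function $g$ and any reals $c_b$,
\begin{equation}\label{mask}
H^2(P_f^\theta,P_{f+g}^\theta)\lesssim\sum_bc_b^2+n\Big\|g-\sum_bc_bg_b\Big\|_{\fL_2(\lambda_\theta)}^2.
\end{equation}
To see this, put $f'=f+\sum_bc_bg_b$. Passing from $f$ to $f'$ amounts to shifting each $\zeta_b$ by $c_b$, so $H^2(P^\theta_f,P^\theta_{f'})\lesssim\sum_bc_b^2$ by Lemma~\ref{cos} and data processing. Conditioning on $u$ and the explanatory variables gives $H^2(P^\theta_{f'},P^\theta_{f+g})\le\KL(P^\theta_{f'},P^\theta_{f+g})\le\frac n2\|f+g-f'\|^2_{\fL_2(\lambda_\theta)}$. The triangle inequality yields \eqref{mask}. We also have $H^2(P_f,P_{f+g})\le m\,\E_\theta H^2(P_f^\theta,P_{f+g}^\theta)$.

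Write $\psi=\psi_{h,a}$. The right side of \eqref{mask} is homogeneous of degree two in $(g,c)$, so it suffices to bound it for $g=\psi$.

(a) Let $h_1$ be the dyadic scale in $[r/2,r)$, and take
\[
u=c_0\sum_b\zeta_b\phi_{h_0,b}+c_0r^\gamma\sum_b\zeta_b'\phi_{h_1,b},
\]
with all coefficients independent. This satisfies Assumption~\ref{a1} for small $c_0$.

Fix a client with location $z$ and identify $\B(z,1/4)$ with a cube in $\mathbb R^d$. For $\ell<\lceil\gamma\rceil$, let $T_\ell$ be the homogeneous term of degree $\ell$ in the Taylor expansion of $\psi$ at $z$. Let $T_{\lceil\gamma\rceil}=\psi-\sum_{\ell<\lceil\gamma\rceil}T_\ell$ be the remainder. Then
\[
|T_\ell(x)|\lesssim(|x-z|/h)^\ell\qquad(0\le\ell\le\lceil\gamma\rceil).
\]

In \eqref{mask}, each piece can be left in the second term, at cost $O(n(r/h)^{2\ell})$. Alternatively, it can be represented exactly on $\B(z,r)$ by the functions that make up $u$, using Lemma~\ref{wave}(c).
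\begin{itemize}
\item For $\ell<\lceil\gamma\rceil$, $T_\ell$ is a polynomial. It is a combination of $O(1)$ functions $c_0\phi_{h_0,b}$ with coefficients $O(h^{-\ell})$.
\item Since $h>h_1$, $T_{\lceil\gamma\rceil}$ is a polynomial plus an element of $\mathcal V_{h_1}$. It is a combination of $O(1)$ functions $c_0r^\gamma\phi_{h_1,b}$ with coefficients $O((r/h)^{\lceil\gamma\rceil}r^{-\gamma})$.
\end{itemize}
In both cases the cost is $O((r/h)^{2\ell}r^{-2(\ell\wedge\gamma)})$. Taking the cheaper option for each piece bounds \eqref{mask} by a constant times
\[
\sum_{\ell=0}^{\lceil\gamma\rceil}(r/h)^{2\ell}\min\{n,\,r^{-2(\ell\wedge\gamma)}\}\asymp\frac1{mh^dV(h)}.
\]
The distance is zero unless $\B(z,r)$ meets $\supp\psi$, which has probability $O(h^d)$. Averaging over $\theta$ and multiplying by $m$ proves \eqref{hell}.

(b) Take $u=c_0h^\gamma\sum_b\zeta_b\psi_{h,b}$. With all $c_b=0$, the right side of \eqref{mask} has mean $O(nh^d)$. Alternatively, we can represent $\psi$ exactly at cost $O(h^{-2\gamma})$, and this is needed only if $\supp\lambda_\theta$ meets $\supp\psi$. By Assumption~\ref{a3}(ii), $\supp\mu$ is covered by $O((r/h)^k)$ balls of radius $h$, so that event has probability $O((r/h)^kh^d)$. The better of the two choices gives
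\[
m\,\E_\theta H^2(P_f^\theta,P_{f+\delta\psi}^\theta)\lesssim\delta^2mh^d\min\{n,\,h^{-2\gamma}(r/h)^k\}\asymp\delta^2/V(h).\qed
\]

\subsection{Proof of Lemma~\ref{var}}
\emph{Order zero.} Here $\hat c_\xi$ is the average of the i.i.d.\ unbiased estimates $\hat\sigma_i(\xi)$, where $\sigma_i=n^{-1}\sum_jy_{ij}\delta_{x_{ij}}$. Given the explanatory variables, the responses have bounded second moments. Lemma~\ref{sieve} and Assumption~\ref{a3}(ii) give
\[
\sum_{\xi\in\Xi_h}\E|\hat c_\xi-c_\xi|^2\lesssim\frac1{mh^dn^2}\sum_{j,j'}\prob(|x_{1j}-x_{1j'}|\le h)\lesssim\frac{1/n+(\bar h/r)^k}{mh^d}=V_0(h).
\]

Now let $\ell\ge1$. The weights satisfy $\|b^\alpha\|_2^2\le1/N$ and $\|b^\alpha\|_1\le1$, and they annihilate polynomials of degree below $\ell$. Since $\|f_0+u_i\|_{\cH^\gamma}\lesssim1$, Taylor expansion at the anchor gives
\begin{equation}\label{size}
|\sC_{ia\alpha}e_\xi|\lesssim(\bar h/h)^\ell,\qquad\E\big[|\sC_{ia\alpha}y|^2\,\big|\,(x_{ij})\big]\lesssim\Upsilon:=\bar h^{2(\ell\wedge\gamma)}+M/n.
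\end{equation}

\emph{Step 1: unbiasedness.} Let $\cG$ be generated by the shapes and the offsets $x_{ij}-z_i$. The selected indices, the weights and the $I_i(\xi)$ are $\cG$-measurable. Given $\cG$, the clients are independent and the $z_i$ are uniform. For fixed offsets $o_p$ and real weights $b_p$,
\[
\int_{\T^d}\overline{\sum_pb_pe_\xi(z+o_p)}\ \sum_pb_pf_0(z+o_p)\,dz=c_\xi\Big|\sum_pb_pe_\xi(o_p)\Big|^2.
\]
The effects and the noise are centered, so $\E[Z_i(\xi)\mid\cG]=c_\xi I_i(\xi)$. Consequently,
\begin{equation}\label{split}
\E|\hat c_\xi-c_\xi|^2\le\frac{\E|Z_1(\xi)|^2}{c_\ast^2m\Gamma^2}+|c_\xi|^2\,\prob\Big(\sum_iI_i(\xi)<c_\ast m\Gamma\Big).
\end{equation}

\emph{Step 2: the denominator.} Given the state and an anchor, the number of remaining points in the anchor's ball is binomial with mean at least $\eta^kn/(2AM)\ge N$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. So the event $E$ that $N$ points are found has conditional probability at least $1/2$. On $E$, the selected points are i.i.d.\ from the client's law conditioned on the ball.

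Put $v=\xi/\|\xi\|_1$ and $\vartheta=2\pi\eta\bar h\|\xi\|_1$. Then $\vartheta\asymp\bar h/h$ and $\vartheta\le\kappa/4$. Let $g=((v\cdot t_p)^\ell)_p$ and $b=N^{-1}\mathsf Pg$. By the multinomial theorem, $b$ is a combination of the $b^\alpha$ whose coefficients have absolute sum one. Expanding the exponential to order $\ell$, we get on $E$
\[
\max_\alpha|\sC_{ia\alpha}e_\xi|\ge\Big|\sum_pb_pe^{\mathrm i\vartheta\,v\cdot t_p}\Big|\ge\frac{\vartheta^\ell}{\ell!}\Big(\frac{\|\mathsf Pg\|_2^2}N-\vartheta\Big).
\]
Split the $N$ points into blocks of size $q$. Fitting a separate polynomial on each block can only lower the residual, so Assumption~\ref{a3}(iii) gives $\E[\one_E\|\mathsf Pg\|_2^2/N]\ge\kappa/2$. Hence
\[
\E\max_\alpha|\sC_{ia\alpha}e_\xi|\ge\frac{\kappa\,\vartheta^\ell}{4\,\ell!}.
\]
By Jensen's inequality and summation over the anchors, $\E I_i(\xi)\ge2c_\ast\Gamma$ for a constant $c_\ast>0$. By \eqref{size}, $0\le I_i(\xi)\lesssim\Gamma$. Hoeffding's inequality now bounds the probability in \eqref{split} by $e^{-cm}$.

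\emph{Step 3: the numerator.} We claim that
\begin{equation}\label{num}
\sum_{\xi\in\Xi_h}\E|Z_1(\xi)|^2\lesssim h^{-d}\,\Gamma\,\Upsilon.
\end{equation}
If $h\ge r$, then $M=1$, and \eqref{num} follows from \eqref{size} and $|\Xi_h|\lesssim h^{-d}$.

If $h<r$, then $\Gamma=M$. We can write $Z_1(\xi)=\hat\sigma(\xi)$ with $\sigma=\sum_a\sigma_a$ not depending on $\xi$, where $\sigma_a$ is supported in $\B(x_{1a},h/2)$ and has total variation at most $\sum_\alpha|\sC_{1a\alpha}y|$. Lemma~\ref{sieve}, \eqref{size} and Assumption~\ref{a3}(ii) bound the left side of \eqref{num} by a constant times
\[
h^{-d}\,\Upsilon\sum_{a,a'}\prob(|x_{1a}-x_{1a'}|\le2h)\lesssim h^{-d}\,\Upsilon\,\big(M+M^2(h/r)^k\big)\lesssim h^{-d}\,\Upsilon M.
\]
This proves \eqref{num}.

Finally, sum \eqref{split} over $\Xi_h$. Since $M\asymp(r/\bar h)^k$, the first terms add up to at most a constant times $\Upsilon/(mh^d\Gamma)\asymp V_\ell(h)$.\qed

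\section{Auxiliary Results}
\subsection{Supporting Results From the Literature}

\begin{lemma}[\citealp{cbgan}; \citealp{ni}, Lemma 21]\label{nets}
(a) Let $s>\bar d_{2\beta}(\lambda)$. There are $a,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $f$ with $\|f\|_{\cH^\beta}\le1$ is within $\fL_2(\lambda)$-distance $\epsilon$ of
\[
\RN\big(a\log(1/\epsilon),\ a\epsilon^{-s/\beta}\log(1/\epsilon),\ a\epsilon^{-1/\beta},\ 2\big).
\]
(b) The logarithm of the $\epsilon$-covering number of $\RN(L,W,B,R)$ in the uniform norm is at most $W\log(2LB^L(W+1)^L/\epsilon)$.
\end{lemma}

\begin{lemma}[Periodized tensor wavelets; \citealp{daub}]\label{wave}
There are $S\ge1$, a dyadic $h_0\le1/(16S)$, and functions $\phi_{h,a},\psi_{h,a}$ for dyadic $h\le h_0$, with the following properties.
\begin{enumerate}
\item[(a)] They are the $h\mathbb Z^d$-translates of finitely many fixed $C^{\lceil\beta\rceil+1}$ functions dilated by $h$, and each is supported in a cube of side $Sh$. In particular, $\|\sum_ac_a\psi_{h,a}\|_{\cH^\alpha}\lesssim h^{-\alpha}\max_a|c_a|$ for $\alpha\in\{\beta,\gamma\}$, and likewise for the $\phi_{h,a}$.
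\item[(b)] The functions $h^{-d/2}\psi_{h,a}$ are orthonormal, with $(2^d-1)h^{-d}$ of them at scale $h$. For each $h$, the $h^{-d/2}\phi_{h,a}$ are orthonormal, and their span $\mathcal V_h$ contains all $\psi_{h',a}$ with $h'>h$.
\item[(c)] If $g$ is, on $\B(z,1/4)$, a polynomial of degree at most $\lceil\gamma\rceil$ plus an element of $\mathcal V_h$, and $r\le h_0$, then
\[
g=\sum_a\Big(h^{-d}\int g\,\phi_{h,a}\Big)\phi_{h,a}\quad\text{on }\B(z,r),
\]
where the sum is over the functions whose support meets $\B(z,r)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Assouad and Varshamov--Gilbert; see \citealp{tsy}, Chapter 2]\label{assouad}
(a) Let $f_\omega=\sum_b\omega_bg_b$, with signs $\omega_b$ and orthogonal $g_b$. If $H^2(P_{f_\omega},P_{f_{\omega'}})\le1/4$ whenever $\omega$ and $\omega'$ differ in one place, then $\inf_{\hat f}\max_\omega\E\|\hat f-f_\omega\|^2\ge\frac14\sum_b\|g_b\|^2$.

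(b) A maximal $D/4$-separated subset of $\{\pm1\}^D$ has at least $e^{D/8}$ elements, since a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ points.
\end{lemma}

\subsection{Additional Lemmata}
The next three facts are standard, and we include their proofs.

\begin{lemma}\label{cos}
Let $p_\zeta(x)=\cos^2(\pi x/2)\one\{|x|\le1\}$, and let $p_1,p_2$ be translates of $p_\zeta$ that differ by a shift $c$. Then
\[
\KL\big(p_1,\tfrac12(p_1+p_2)\big)\le H^2(p_1,p_2)\le\pi^2c^2/4.
\]
\end{lemma}
\begin{proof}
The divergence is at most the $\chi^2$-divergence $\frac12\int(p_1-p_2)^2/(p_1+p_2)$. This is at most $H^2(p_1,p_2)$ because $(\sqrt{p_1}+\sqrt{p_2})^2\le2(p_1+p_2)$. Finally, $H(p_1,p_2)\le|c|\,\|(\sqrt{p_\zeta})'\|_2=\pi|c|/2$.
\end{proof}

\begin{lemma}[Fano's inequality for lists]\label{fano}
Let $\omega$ be uniform on $\Omega$, let $Z\mid\omega\sim P_\omega$, and let $\mathcal L(Z)\subset\Omega$ have at most $K<|\Omega|$ elements. For any law $Q$,
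\[
\prob(\omega\in\mathcal L(Z))\le\frac{\max_\omega\KL(P_\omega,Q)+\log2}{\log(|\Omega|/K)}.
\]
\end{lemma}
\begin{proof}
Call this probability $p$. If instead $Z\sim Q$ independently of $\omega$, the same event has probability $p'\le K/|\Omega|$. By data processing, $p\log(1/p')-\log2\le\max_\omega\KL(P_\omega,Q)$.
\end{proof}

\begin{lemma}[Large sieve; the argument is that of \citealp{gall}]\label{sieve}
For a finite signed measure $\sigma$ on $\T^d$ and $h\le1$,
\[
\sum_{|\xi|\le1/h}|\hat\sigma(\xi)|^2\lesssim h^{-d}\iint\one\{|x-x'|\le h\}\,d|\sigma|(x)\,d|\sigma|(x').
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the uniform density on $\B(0,h/4)$. Then $\hat\Lambda(\xi)\ge(2/\pi)^d$ for $|\xi|\le1/h$. By Parseval's identity, the left side is at most a constant times $\|\Lambda\ast\sigma\|_2^2=\iint(\Lambda\ast\Lambda)(x-x')\,d\sigma(x)\,d\sigma(x')$. Now use $0\le\Lambda\ast\Lambda\le(2/h)^d\one_{\B(0,h)}$.
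\end{proof}

\end{document}
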